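# Optimal Tracking Orders with One Linearization per Iteration for Moving Equality Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how accurately a regular solution of an equality constrained problem can be tracked when the right-hand side of the constraints moves and the problem is linearized only once per sample, at the iterate. The dimension is fixed, there are at least two constraints, the start is exact, and errors are measured in the worst case as the sampling period $h$ tends to zero. For bounded third derivatives and a Lipschitz right-hand side, the optimal error of deterministic methods is $h^{3/2}$, up to logarithmic factors. The optimal root mean square error of randomized methods is of order $h^{8/5}$ when the right-hand side does not depend on their random choices. A linearization at an auxiliary point gives order 2. More generally, suppose that the optimality system has $s$ bounded derivatives and the right-hand side has $\sigma<s$. We compute the optimal deterministic order exactly. It lies between $\sqrt{\sigma s}$ and $\sqrt{\sigma s}+\sigma$, whereas an auxiliary linearization gives order $s$. We also find the optimal deterministic order when higher derivatives are evaluated.

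**Key words:** equality constrained optimization, lower complexity bound, parametric optimization, real-time iteration, reduced quasi-Newton, tracking error.

**AMS Subject Classification:** primary: 65K05; secondary: 90C30, 90C31, 90C53.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth, with $m<n$. We study the problem

$$
\begin{cases}\min f(x)\\ c(x)=p\end{cases}\tag{1.1}
$$

when its right-hand side moves. The samples $p_k=p(kh)$ of a signal $p(\cdot)$ are revealed one at a time, and a single iteration can be spent on each. This is the situation in model predictive control, where $p_k$ contains the measured state [7]. The aim is to keep the iterate $y_k$ close to the solution $x_*(p_k)$. The exponent of $h$ in the largest error is the *tracking order*.

We count *linearizations*, that is, evaluations of $f$, $c$ and their first derivatives at a point. For fixed $p$, the reduced quasi-Newton methods of Coleman and Conn [5] and Byrd and Nocedal [4] use two linearizations per iteration. One is made at the iterate, and the other at an auxiliary point that provides curvature information. Gilbert [10] proved that q-superlinear convergence can be obtained without the auxiliary one.

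Gilbert also identified what such a method does not know: the tangent spaces to the manifolds on which the reduced gradient is constant. His update criterion avoids the need for them, by updating the matrix only when the step is almost tangent to the constraints. This remedy is not available when $p$ moves. The signal may impose transversal steps of length $h$ indefinitely. Moreover, the manifold on which the reduced gradient vanishes is now the set of solutions, so its tangent space is exactly what is needed to predict the next one.

We ask whether one can still linearize only at the iterates without loss. The answer is no, and the loss can be computed. Suppose that $m\ge2$, that the optimality system is regular and has $s$ bounded derivatives, and that the signal has $\sigma<s$ bounded derivatives. The dimension is fixed, arithmetic is exact, and the run starts from an exact solution with exact derivatives. Then the optimal worst-case order of deterministic methods is

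$$
\min_{j=1,2,\dots}\ \max\Big\{\sigma j,\ \frac{s+\sigma j}{j+1}\Big\}.\tag{1.2}
$$

This number lies in $[\sqrt{\sigma s},\sqrt{\sigma s}+\sigma)$, and it equals $\sqrt{\sigma s}$ when $s/\sigma$ is the square of an integer. An auxiliary linearization gives order $s$. Evaluating derivatives up to order $r$ at the iterate leaves the order below $\sqrt{\sigma s}+r\sigma$. For Lipschitz signals ($\sigma=1$), the first values are as follows.

| $s$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| First derivatives at the iterate | 3/2 | 2 | 2 | 7/3 | 8/3 | 3 | 3 | 3 |
| First and second derivatives at the iterate | 2 | 2 | 5/2 | 3 | 3 | 3 | 10/3 | 11/3 |
| First derivatives at an auxiliary point | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |

The loss arises because accurate iterates are uninformative. While the signal follows a line, they stay in a thin tube and reveal little about what happens when the signal turns. An optimal method therefore perturbs its iterates on purpose. We determine the whole trade-off between the accuracy of the linearization points and that of the predictions they allow.

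Randomization changes the answer. In the standard case $s=2$, $\sigma=1$, and for signals fixed before the run, the optimal root mean square error is of order $h^{8/5}$. It is attained by an under-relaxed Broyden update with random *tangent* perturbations, which violates the constraints by only $O(h^2)$. By the symmetry of the Hessian of the Lagrangian, these perturbations suffice to recover the tangent space that is missing in [10]. For general $s$ and $\sigma$, we show that the randomized order is at most $\sqrt{\sigma s}+\sigma$, but we do not determine it exactly.

Let us review earlier work. Real-time iterations were analyzed by Diehl, Bock, and Schlöder [7]. With second derivatives, tracking errors of order 2 are obtained by Zavala and Anitescu [23]; see Kungurtsev [11] for a recent version on manifolds. Predictor-corrector schemes reach order 4 after the correction: see Dontchev, Krastanov, Rockafellar, and Veliov [8] and Simonetto et al. [17]. Tran Dinh, Savorgnan, and Diehl [20] and Tang, Dvijotham, and Low [19] allow approximate matrices, whose quality enters their bounds as a hypothesis. Georg [9] uses secant updates in continuation. For a fixed problem, Nocedal and Overton [14] and Biegler, Nocedal, and Schmid [2] approximate the cross term of the Hessian by Broyden's formula [3].

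The conflict between accuracy and information is familiar in adaptive control. In the optimization of a running plant, it motivates the conditions placed on the iterates by Marchetti, Chachuat, and Bonvin [12], and the excitation used by Picallo et al. [15]. To our knowledge, the optimal orders had not been determined, even for $s=2$.

The proofs use several known devices. The deterministic algorithm builds polynomial models, as in derivative-free optimization [6]. It selects its points by the determinant rule of Wynn [22] and is analyzed by counting doublings of a determinant, as in [1]. The randomized algorithm uses simultaneous perturbations in the manner of Spall [18] and Polyak and Tsybakov [16]. The lower bounds use a resisting oracle [13] and a test between two hypotheses [21].

Section 2 describes the two algorithms. The theorems are stated in Section 3.1. They are proved for deterministic methods in Sections 3.2 and 3.3, and for randomized methods in Sections 3.4 and 3.5.

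## 2 The algorithms

### 2.1 Some notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norms, and $t_+=\max(t,0)$. Let $A(x)=c'(x)$, $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$, and $L=\nabla^2_{xx}\ell$. With $w=(x,\lambda)$, the optimality conditions of (1.1) read

$$
F(w):=\big(\nabla_x\ell(x,\lambda),\,c(x)\big)=(0,p).
$$

The tracked solution is $w_*(p)=(x_*(p),\lambda_*(p))$. We set $w_k^*=w_*(p_k)$ and $x_k^*=x_*(p_k)$.

Throughout, $s$, $\sigma$, and $r$ are integers with $1\le\sigma<s$ and $1\le r\le s$. An *evaluation* at $y$ returns the derivatives of $f$ and $c$ of orders $0$ to $r$ at $y$. For $r=1$, this is a linearization. An evaluation determines the derivatives of $F$ of order less than $r$ at $(y,\lambda)$, for every $\lambda$.

A *method* is given $h$, $p_0$, $w_0^*$, and the derivatives of $f$ and $c$ up to order $s$ at $x_0^*$. Step $k\ge1$ proceeds as follows.

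1. The method receives $p_k$.
2. It chooses a *prediction* $x_k$ and an *evaluation point* $y_k$.
3. It receives the evaluation at $y_k$ and may then form a *corrected point* $x_k^+$.

Memory and computation are unrestricted. A method evaluates at its iterate when $x_k=y_k$; otherwise $y_k$ is an auxiliary point. A *randomized* method may also depend measurably on a random seed. The problem and the signal do not depend on that seed.

The letter $C$ denotes positive constants that depend only on $n$, $m$, $s$, and the constant $M$ of Assumptions 3.1 below. The same holds for the constants in $O(\cdot)$. We write $X\lesssim Y$ when $X\le C(\log(1/h))^C\,Y$. All statements are for $h$ below a positive threshold with the same dependence.

### 2.2 A deterministic algorithm

The algorithm depends on a parameter $a\ge1$, and its perturbations have size at most $h^a$. Let $\mathcal P$ be the space of polynomials of degree less than $s$ on $\mathbb R^{n+m}$, and let $D$ be its dimension. Fix a finite subset $\Xi$ of the unit ball on which no nonzero element of $\mathcal P$ vanishes identically. The steps are grouped in cycles of length

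$$
K=s+\lceil(2s+1)D\log_2(1/h)\rceil .
$$

During a cycle, $F$ is replaced by a model $Q$ with components in $\mathcal P$ and with a center $\bar w$. Initially, $\bar w=w_0=w_0^*$ and $Q$ is the Taylor polynomial of $F$ at that point. We denote by $\operatorname{Sol}(\zeta)$ the result of $K$ iterations

$$
w\leftarrow w-Q'(\bar w)^{-1}\big(Q(w)-\zeta\big),\tag{2.1}
$$

started from $\bar w$.

The information gathered in the cycle $k_0+1,\dots,k_0+K$ is measured with the quadratic forms

$$
G^0(P)=h^{2s}\sum_{|\alpha|<s}|\partial^\alpha P(w_{k_0})|^2,\qquad
J_w(P)=\sum_{|\alpha|<r}h^{2|\alpha|}\,|\partial^\alpha P(w)|^2 .
$$

Their determinants are taken on $\mathcal P$, in any fixed basis. The same formulas are used for vector-valued functions.

ONE CYCLE OF ALGORITHM A:

1. Set $G=G^0$.
2. For $k=k_0+1,\dots,k_0+K$:
   - 2.1. Compute $w_k=\operatorname{Sol}((0,p_k))$. Its $x$-part is $x_k$.
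   - 2.2. Choose $\hat w_k\in w_k+h^a\Xi$ maximizing $\det(G+J_{\hat w_k})$. Its $x$-part is $y_k$.
   - 2.3. Evaluate at $y_k$ and replace $G$ by $G+J_{\hat w_k}$.
   - 2.4. If a corrected point is wanted, let $x_k^+$ be the $x$-part of $\operatorname{Sol}\big((0,p_k)+(Q-F)(\hat w_k)\big)$.
3. Replace $\bar w$ by $w_{k_0}$, and replace $Q$ by the minimizer over $P\in\mathcal P^{n+m}$ of

$$
G^0(P)+\sum_{k=k_0+1}^{k_0+K}J_{\hat w_k}(P-F).\tag{2.2}
$$

For $s=2$ and $r=1$, the model is affine and this is a multipoint secant method. For large $s$, its purpose is to establish the attainable order, and we make no claim about its practical cost.

### 2.3 A randomized secant algorithm

This algorithm is for $s=2$ and $\sigma=r=1$. Its parameters are

$$
\eta=h^{8/5},\qquad\theta=h^{2/5}.
$$

It works in blocks of $q=m+2$ steps. Let $y$ be the last iterate before the block, with $y=x_0^*$ for the first block. Let $A^-$ be the pseudo-inverse of $A(y)$, and set

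$$
\Pi=I-A^-A(y),\qquad g=\Pi\nabla f(y),\qquad\lambda=-(A^-)^\top\nabla f(y).
$$

The algorithm updates an approximation $W$ of $L\Pi$, which is exact initially. Since $L$ is symmetric, $W^\top$ approximates $\Pi L$, whose null space is tangent to the manifold of solutions. Accordingly, we estimate $x_*'(p)$ by

$$
S=A^--B^{-1}\Pi W^\top A^-,\qquad\text{where } B=\Pi W^\top\Pi+I-\Pi .\tag{2.3}
$$

This formula is used if $\|W\|\le2M$, $B$ is invertible, and $\|B^{-1}\|\le2M$. Otherwise we take $S=A^-$. In both cases $A(y)S=I$, because $B$ commutes with $\Pi$.

ONE BLOCK OF ALGORITHM B (steps numbered $i=1,\dots,q$):

1. Compute $S$ and define the affine map $z(p)=y-g/M+S(p-c(y))$.
2. For $i=1,\dots,q$, receive $p_i$, draw $\xi_i$ uniformly and independently in $\{-1,1\}^n$, and linearize at
$$x_i=y_i=z(p_i)+\eta\,\Pi\xi_i .$$
3. Choose a unit vector $\pi\in\mathbb R^q$, depending only on $p_1,\dots,p_q$, such that $\sum\pi_i=0$ and $\sum\pi_ip_i=0$.
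4. Set $\delta=\sum\pi_i\xi_i$ and $\gamma=\eta^{-1}\sum\pi_i\nabla_x\ell(y_i,\lambda)$, and update
$$W_+=W+\theta(\gamma-W\delta)\delta^\top .\tag{2.4}$$

The vector $\pi$ exists because it is subject to only $m+1$ homogeneous linear conditions. It takes over the role of an update criterion: instead of waiting for a tangent step, the algorithm combines several steps so that their transversal parts cancel.

## 3 The optimal tracking orders

### 3.1 Hypotheses and results

Let $U$ be the closed unit ball of $\mathbb R^m$, and fix $M\ge2$.

**Assumptions 3.1.** *The functions $f$ and $c$ are of class $C^{s+1}$, and $w_*$ is a continuous map on $U$ with $F(w_*(p))=(0,p)$. Furthermore:*

(*i*) *$\|F^{(i)}(w)\|\le M$ for $1\le i\le s$ and all $w$ within distance $1/M$ of $w_*(U)$;*

(*ii*) *for $p\in U$, $\|F'(w_*(p))^{-1}\|\le M$, and $d^\top L(w_*(p))d\ge|d|^2/M$ whenever $A(x_*(p))d=0$;*

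(*iii*) *the signal takes values in $U$ and is defined on an interval starting at $0$, bounded or not; its derivative of order $\sigma-1$ is Lipschitz, and $|p^{(i)}|\le1$ almost everywhere for $1\le i\le\sigma$.*

By the inverse function theorem, $w_*$ is $M$-Lipschitz and its derivatives of orders $1$ to $s$ are bounded by $C$.

The *worst-case error* of the points $y_k$ is the supremum of $|y_k-x_k^*|$ over all steps and over all problems and signals satisfying Assumptions 3.1. For a randomized method, we use $(\mathbb E|y_k-x_k^*|^2)^{1/2}$ instead. The points *have order $a$* if, for every $a'<a$, this error is at most $h^{a'}$ for all sufficiently small $h$. The same terms apply to $x_k$ and $x_k^+$.

With $j$ ranging over the integers, define

$$
\beta(a)=\min\Big\{s,\ \min_{j\ge r}\big[\sigma j+\big(s-r+1-a(j-r+1)\big)_+\big]\Big\},\tag{3.1}
$$

$$
\omega=\min\Big\{s,\ \min_{j\ge r}\,\max\Big[\sigma j,\ \frac{\sigma j+s-r+1}{j-r+2}\Big]\Big\}.\tag{3.2}
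$$

The indices $j\ge s$ do not affect these values.

**Theorem 3.2.** *Let $n>m\ge2$, and consider deterministic methods under Assumptions 3.1.*

(*i*) *For $1\le a\le\omega$, Algorithm A satisfies at every step*
$$|y_k-x_k^*|\lesssim h^a,\qquad|x_k-x_k^*|\lesssim h^{\beta(a)}.$$

(*ii*) *For every method, the worst-case error of the evaluation points is at least $h^\omega/C$. If these points have order $a\ge1$ and the predictions have order $b$, then $a\le\omega$ and $b\le\beta(a)$.*

(*iii*) *Let $r=1$. Among the methods whose evaluation points have order $\omega$, the best order of the corrected points is $2\omega-\sigma$. It is attained by Algorithm A with $a=\omega$.*

Thus $\omega$ is the optimal order when evaluations are made at the iterates: it suffices to take the points $y_k$ of Algorithm A as iterates. With auxiliary points, the order is $\beta(1)=s$. We do not know whether the logarithmic factors are needed.

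**Theorem 3.3.** *Let $n>m\ge2$ and $r=1$, and consider randomized methods under Assumptions 3.1.*

(*i*) *If $s=2$ and $\sigma=1$, the iterates of Algorithm B have worst-case error at most $Ch^{8/5}$. In every realization and at every step, $|y_k-x_k^*|\le Ch$ and $|c(y_k)-p_k|\le Ch^2$.*

(*ii*) *If $s=2$ and $\sigma=1$, the evaluation points of every method have worst-case error at least $h^{8/5}/C$.*

(*iii*) *For all $1\le\sigma<s$, this error is at least $h^{\sqrt{\sigma s}+\sigma}/C$.*

The condition $m\ge2$ is used only in the lower bounds. We first collect the elementary properties of the exponents.

**Lemma 3.4.** *The function $\beta$ is continuous and nonincreasing, $\beta(1)=s$, and $\beta(\omega)=\omega$. Moreover,*
$$\sigma<\sqrt{\sigma s}\le\omega<\sqrt{\sigma s}+r\sigma .$$
*If $r=1$, then $\omega$ is given by (1.2) and $\omega\le(s+\sigma)/2\le s-1/2$.*

**Proof.** Continuity, monotonicity, and the value at $1$ are read from (3.1). The inequality $a\le\sigma j+(s-r+1-a(j-r+1))_+$ holds exactly when $a$ is at most the $j$th maximum in (3.2). Hence $a\le\beta(a)$ if and only if $a\le\omega$, and therefore $\beta(\omega)=\omega$.

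Let $t=\sqrt{s/\sigma}$. If $j\ge t$, then $\sigma j\ge\sigma t$. If $r\le j<t$, then
$$
\frac{\sigma j+s-r+1}{j-r+2}\ge\frac{\sigma j+s}{j+1}=\sigma+\frac{s-\sigma}{j+1}>\sigma+\frac{s-\sigma}{t+1}=\sigma t .
$$
Since also $s\ge\sigma t$, we get $\omega\ge\sigma t$. For $j=\lceil t\rceil+r-1$, the maximum in (3.2) is $\sigma j<\sigma t+r\sigma$. The last assertion follows by taking $j=1$. □

### 3.2 Accuracy of the deterministic algorithm

Fix $a\in[1,\omega]$ and write $\beta=\beta(a)$, so that $\beta\ge\omega\ge a$ and $\beta>\sigma$. We consider the cycle $k_0+1,\dots,k_0+K$ under the induction hypothesis

$$
|w_k-w_k^*|\le h^\sigma,\qquad\text{for }k\le k_0+K.\tag{3.3}
$$

In the next three lemmas, $Q$ and $\bar w=w_{k_0}$ are the model and center produced *at the end* of this cycle. Let $H=3MKh$, and let $\mathcal B$ be the ball with center $\bar w$ and radius $2H$. The points $w_k$ and $w_k+h^a\xi$ ($\xi\in\Xi$) of this cycle are within distance $H$ of $\bar w$. So are the solutions $w_k^*$ of this cycle and the next.

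Call a step *saturated* if it multiplies $\det G$ by at most 2. At such a step, the data control all the candidate points, although only one of them is evaluated.

**Lemma 3.5.** *Under (3.3), the cycle has at least $s$ saturated steps. If $k$ is one of them and $G$ is the form at the end of the cycle, then $J_{w_k+h^a\xi}\le G$ for all $\xi\in\Xi$.*

**Proof.** On $\mathcal P$, we have $J_w\le Ch^{-2s}G^0$ for $w\in\mathcal B$. Hence
$$\det G/\det G^0\le(1+CKh^{-2s})^D\le h^{-(2s+1)D}.$$
The determinant never decreases, so at most $(2s+1)D\log_2(1/h)$ steps are unsaturated.

Let $G'$ be the form just before a saturated step, and let $J$ be the form of any candidate point. The choice in Step 2.2 gives $\det(G'+J)\le2\det G'$. The ratio of these determinants is $\prod_i(1+\mu_i)$, where the $\mu_i\ge0$ are the eigenvalues of $J$ relative to $G'$. Thus every $\mu_i\le1$, and $J\le G'\le G$. □

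Let $\bar Q$ be the Taylor polynomial of $F$ of degree $s-1$ at $\bar w$, and set $R=Q-\bar Q$. On $\mathcal B$,

$$
\|(F-\bar Q)^{(j)}\|\lesssim h^{s-j},\qquad0\le j<s.\tag{3.4}
$$

The next lemma bounds the derivatives of $R$ at a saturated step.

**Lemma 3.6.** *Under (3.3), all derivatives of $R$ are $\lesssim1$ within distance 1 of $\bar w$. If $k$ is saturated, then*

$$
\|R^{(j)}(w_k)\|\lesssim
\begin{cases}h^{s-j},&0\le j<r,\\[2pt] \min\{1,\ h^{s-r+1-a(j-r+1)}\},&r\le j<s.\end{cases}\tag{3.5}
$$

**Proof.** By (3.4), the value of (2.2) at $\bar Q$ is $\lesssim h^{2s}$. Its value at $Q$ is no larger, so the triangle inequality gives $G(R)\lesssim h^{2s}$. Since $G^0\le G$, the first assertion follows.

Let $k$ be saturated and $|\alpha|<r$. By Lemma 3.5, applied to each component of $R$, the polynomial
$$\xi\mapsto\partial^\alpha R(w_k+h^a\xi)$$
is $\lesssim h^{s-|\alpha|}$ on $\Xi$. The maximum of the absolute value over $\Xi$ is a norm on $\mathcal P$, so all the coefficients of this polynomial obey the same bound. The constant coefficients give the first line of (3.5). The coefficients of degree $j-r+1$, for $|\alpha|=r-1$, give the second line. □

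We now carry these estimates from the saturated steps to the next cycle.

**Lemma 3.7.** *Under (3.3), $\|(Q-F)'\|\lesssim h^{1/2}$ on $\mathcal B$. If $k$ belongs to the next cycle and $|w-w_k^*|\le h^\sigma$, then*

$$
|(Q-F)(w)|\lesssim h^\beta,\qquad\|(Q-F)'(w)\|\lesssim h^{\beta-\sigma}.\tag{3.6}
$$

**Proof.** By (3.4), it suffices to prove these estimates for $R$.

At a saturated step $i$, (3.5) gives $\|R'(w_i)\|\lesssim h^{s-1}$ if $r\ge2$, and $\|R'(w_i)\|\lesssim h^{s-a}$ if $r=1$. Both exponents are at least $1/2$, by Lemma 3.4. As $\|R''\|\lesssim1$ and $H\lesssim h$, the first assertion follows.

Expanding $R$ about $w_i$ and using (3.5) and (3.1), we obtain

$$
|R(w_i+d)|\lesssim h^\beta,\qquad\text{when }|d|\lesssim h^\sigma.\tag{3.7}
$$

Let $\Gamma$ be the Taylor polynomial of degree $\sigma-1$ of $t\mapsto w_*(p(t))$ at $t=k_0h$. During the two cycles, its derivatives of positive order are bounded by $C$, and $|\Gamma(t)-w_*(p(t))|\lesssim h^\sigma$. For $k$ and $w$ as in the statement, define
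$$\varphi(t)=R\big(\Gamma(t)+w-\Gamma(kh)\big).$$
Then $|\varphi^{(s)}|\lesssim1$ during the two cycles. By (3.3) and (3.7), $|\varphi(ih)|\lesssim h^\beta$ at each saturated step $i$.

Interpolate $\varphi$ at $s$ of these times. The Lagrange basis polynomials are at most $(2K)^{s-1}$ in absolute value at $kh$. Therefore
$$|R(w)|=|\varphi(kh)|\lesssim(2K)^{s-1}h^\beta+(2Kh)^s\lesssim h^\beta .$$
This bound holds on a ball of radius $h^\sigma$. After rescaling that ball, equivalence of norms on $\mathcal P$ gives the bound on $R'$. □

The conclusions of Lemma 3.7 also hold for the initial model during the first cycle, since then $R=0$. We can now close the induction.

**Lemma 3.8.** *At every step of Algorithm A, $|w_k-w_k^*|\lesssim h^\beta$. If $r=1$ and $a=\omega$, then also $|x_k^+-x_k^*|\lesssim h^{2\omega-\sigma}$.*

**Proof.** Consider a step $k$ whose model satisfies the conclusions of Lemma 3.7. On $\mathcal B$, we have $\|Q'-F'(w_k^*)\|\lesssim h^{1/2}$. Hence $\|Q'(\bar w)^{-1}\|\le2M$, and the map $\Phi$ defined by (2.1) is $\frac12$-Lipschitz on $\mathcal B$. It follows that
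$$|\Phi(w)-w_k^*|\le\tfrac12|w-w_k^*|+2M|Q(w_k^*)-\zeta| .$$
If $|Q(w_k^*)-\zeta|\le H/(4M)$, the iterates of (2.1) stay within distance $H$ of $w_k^*$, hence in $\mathcal B$, and

$$
|\operatorname{Sol}(\zeta)-w_k^*|\le2^{-K}H+4M|Q(w_k^*)-\zeta|.\tag{3.8}
$$

Note that $2^{-K}\le h^{2s}$. For $\zeta=(0,p_k)=F(w_k^*)$, (3.6) and (3.8) give $|w_k-w_k^*|\lesssim h^\beta$. Since $\beta>\sigma$, this implies (3.3) for one more cycle. The earlier cycles enter the argument only through (3.3), so the constants do not grow with time.

Now let $r=1$ and $a=\omega=\beta$. Then $|\hat w_k-w_k^*|\lesssim h^\omega$, so this distance is below $h^\sigma$. For the vector $\zeta$ of Step 2.4, (3.6) yields
$$|Q(w_k^*)-\zeta|=|(Q-F)(w_k^*)-(Q-F)(\hat w_k)|\lesssim h^{\omega-\sigma}h^\omega .$$
We conclude with (3.8). □

Since $|y_k-x_k|\le h^a$ and $\beta\ge a$, this proves point (*i*) of Theorem 3.2 and the upper bound in point (*iii*).

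### 3.3 Lower bounds for deterministic methods

All our examples have linear constraints. Write $x=(u,v)\in\mathbb R^{n-m}\times\mathbb R^m$, and take

$$
f(x)=\tfrac12|u|^2+\psi(x),\qquad c(x)=v.\tag{3.9}
$$

Call $\psi$ *small* if it is smooth, vanishes near $0$, and has derivatives of orders $1$ to $s+1$ bounded in norm by $1/4$. Suppose that $\psi$ is a sum of at most two small functions. Then $F'$ is within $1/2$ of an orthogonal matrix, and $\nabla^2_{uu}f\ge I/2$. Hence the solution is unique for each $p$, and Assumptions 3.1 (*i*) and (*ii*) hold. When $p_0=0$, all these problems give the method the same initial data.

Let $\kappa=1/(2\,\sigma!)$, $\rho\in[16h,1/2]$, and $T=\lfloor\rho/h\rfloor$. We use the signal

$$
p(t)=\kappa\big(t,\ (t-Th)_+^\sigma,\ 0,\dots,0\big),\qquad0\le t\le1,\tag{3.10}
$$

which satisfies Assumption 3.1 (*iii*). For $\psi=0$, the solutions are $z_k=(0,p_k)$. They lie on a line up to step $T$. At step $T+1$, the coordinate $v_2$ becomes $\kappa h^\sigma$.

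Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 for $|x|\le1/4$ and to 0 for $|x|\ge1/2$. Set

$$
\chi_k(x)=\chi\Big(\frac{x-z_k}{\kappa h}\Big)\quad(1\le k\le T),\qquad
\bar\chi(x)=\chi\Big(\frac{x-z_T}{\kappa\rho}\Big).
$$

These functions vanish near $0$. The supports of the $\chi_k$ have disjoint interiors and do not meet the feasible set $\{v=p_{T+1}\}$. Also, $\bar\chi=1$ within distance $4\kappa h$ of $z_T$. Below, $\varepsilon\in(0,1]$ is a sufficiently small constant, independent of $h$ and $\rho$.

The first bound only reflects the smoothness of the problem.

**Lemma 3.9.** *For every method, deterministic or randomized, the worst-case errors of $x_k$ and of $y_k$ are at least $h^s/C$.*

**Proof.** The functions $\pm\varepsilon h^su_1\chi_1$ are small. The corresponding solutions at step 1 have $u_1=\mp\varepsilon h^s$. The points $x_1$ and $y_1$ have the same distribution for both signs. □

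The main construction hides a monomial from a method that stays close to the line.

**Lemma 3.10.** *Let $\rho=1/2$, $0<\eta\le\kappa h/4$, and $r\le j\le s$. Suppose that a deterministic method, run on (3.9)–(3.10) with $\psi=0$, satisfies $|y_k-z_k|\le\eta$ for $k\le T+1$. Set*

$$
\mu=\varepsilon\min\Big\{1,\ \frac{h^{s-r+1}}{\eta^{\,j-r+1}}\Big\},\qquad E=\mu\,(\kappa h^\sigma)^j .
$$

*Then the worst-case errors of $x_k$ and of $y_k$ are at least $E$. If $r=1$, that of $x_k^+$ is at least $E^2/(3\kappa h^\sigma)$.*

**Proof.** Let $y_1,\dots,y_{T+1}$ be the points generated for $\psi=0$, and put
$$\phi(x)=\mu\,u_1v_2^{\,j}\,\bar\chi(x).$$
For $k\le T$, the coordinates $u_1$ and $v_2$ of $y_k$ are at most $\eta$ in absolute value. Hence

$$
\|\phi^{(i)}(y_k)\|\le C\mu\eta^{j+1-i},\qquad0\le i\le r.\tag{3.11}
$$

Let $P_k$ be the Taylor polynomial of degree $r$ of $\phi$ at $y_k$, and define

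$$
\psi_1=\phi-\sum_{k=1}^T\chi_kP_k.\tag{3.12}
$$

Since $\eta\le h$, the derivatives of $\chi_kP_k$ up to order $s+1$ are bounded by
$$C\mu\sum_{i=0}^r\eta^{j+1-i}h^{i-s-1}\le C\mu\,\eta^{j+1-r}h^{r-s-1}\le C\varepsilon .$$
Those of $\phi$ are also bounded by $C\varepsilon$. Thus $\psi_1$ is small.

By construction, $\psi_1$ and its derivatives up to order $r$ vanish at $y_1,\dots,y_T$. By induction on $k$, the method receives the same answers for $\psi=0$ and $\psi=\pm\psi_1$ during the first $T$ steps. It therefore chooses the same $x_{T+1}$ and $y_{T+1}$ in the three runs.

For $v=p_{T+1}$ and $|u|\le2\kappa h$, the objectives of the two perturbed problems are $\frac12|u|^2\pm Eu_1$, and $E\le\kappa h$. Their solutions have $u_1=\mp E$. Any point is at distance at least $E$ from one of them, which proves the first assertion.

Now let $r=1$, and let $\bar u$ be the coordinate $u_1$ of $y_{T+1}$. As $|\bar u|\le\eta$, the function $\mu(u_1-\bar u)^2v_2^{\,j-1}\bar\chi$ also satisfies (3.11). Formula (3.12) turns it into a small function $\psi_2$ whose value and gradient vanish at $y_1,\dots,y_T$. They vanish at $y_{T+1}$ too, because that point is outside the supports of the $\chi_k$.

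Choose a sign such that $|\bar u\pm E|\ge E$, and consider $\psi=\pm\psi_1+t\psi_2$ for $t\in\{0,1\}$. The method returns the same $x^+_{T+1}$ for both values of $t$. With $E'=E/(\kappa h^\sigma)\le1$, the solution at step $T+1$ minimizes
$$\tfrac12|u|^2\pm Eu_1+tE'(u_1-\bar u)^2 .$$
It satisfies $u_1-\bar u=-(\bar u\pm E)/(1+2tE')$, and in particular $|u|\le\kappa h$. The solutions for $t=0$ and $t=1$ are at least $2EE'/3$ apart. This gives the second assertion. □

**End of the proof of Theorem 3.2.** Fix $a'>1$, and suppose that the worst-case error of the evaluation points is at most $h^{a'}$. For small $h$, Lemma 3.10 applies with $\eta=h^{a'}$. Taking the best $j$ and using Lemma 3.9, we see that the worst-case errors of $x_k$ and $y_k$ are at least $h^{\beta(a')}/C$.

With $a'=\omega$, this shows that the error of the evaluation points is at least $h^\omega/C$, whether or not it is below $h^\omega$. In particular, $a\le\omega$. If $a>1$, letting $a'$ increase to $a$ gives $b\le\beta(a)$. If $a=1$, this inequality is Lemma 3.9. Point (*ii*) is proved.

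For point (*iii*), take $a'<\omega$ close to $\omega$. Then $\beta(a')<s$ by Lemma 3.4, so the minimum in (3.1) is attained by some index $j<s$. Lemma 3.10 bounds the error of the corrected points from below by $h^{2\beta(a')-\sigma}/C$. It remains to let $a'$ tend to $\omega$. □

Lemma 3.10 also shows why perturbations are needed. Consider a deterministic method with $r=1$ that is exact on the quadratic problem $\psi=0$, as an ordinary quasi-Newton SQP iteration with exact initial data is. Taking $j=1$ and $\eta$ arbitrarily small, we find that its iterates have order at most $\sigma$, however smooth the problem may be.

### 3.4 Accuracy of the randomized algorithm

In this section, $s=2$ and $\sigma=r=1$, and we use the notation of Section 2.3 for one block. Let $\bar p$ be the sample associated with $y$. Denote by $\bar A$, $\bar\Pi$, and $\bar L$ the Jacobian, the tangent projector, and the Hessian of the Lagrangian at $w_*(\bar p)$. Set
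$$e=y-x_*(\bar p),\qquad X=W-\bar L\bar\Pi .$$

The first lemma shows that the solution is never lost, even when $W$ is inaccurate.

**Lemma 3.11.** *In every realization and every block of Algorithm B, we have $|y_i-x_*(p_i)|\le Ch$, $|c(y_i)-p_i|\le Ch^2$, and*

$$
|y_i-x_*(p_i)|\le(1-M^{-2})|e|+C\big(h\|X\|+\eta\big).\tag{3.13}
$$

**Proof.** Suppose first that $|e|$ is below a small constant and that $|c(y)-\bar p|\le\eta$. By Assumption 3.1 (*ii*), the singular values of $\bar A$ are at least $1/M$. Hence $A^-$ and $\Pi$ are bounded and are within $C|e|$ of their values at $x_*(\bar p)$. Since $g=\Pi\nabla_x\ell(y,\lambda_*(\bar p))$ and $\lambda-\lambda_*(\bar p)=-(A^-)^\top\nabla_x\ell(y,\lambda_*(\bar p))$, we get
$$g=\bar\Pi\bar Le+O(|e|^2),\qquad\lambda-\lambda_*(\bar p)=O(|e|).$$

Differentiating the optimality conditions shows that $\bar S=x_*'(\bar p)$ solves $\bar A\bar S=I$ and $\bar\Pi\bar L\bar S=0$. Thus $\bar S$ is given by (2.3) with $y=x_*(\bar p)$ and $W=\bar L\bar\Pi$. For these data, $\|W\|\le M$ and $\|B^{-1}\|\le M$. Consequently

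$$
\|S\|\le C,\qquad\|S-\bar S\|\le C(\|X\|+|e|).\tag{3.14}
$$

Indeed, the first bound comes from the safeguard. If $\|X\|+|e|$ is small, formula (2.3) is used, and it is locally Lipschitz in its data. Otherwise the second bound follows from the first.

Next, $\bar Ae=c(y)-\bar p+O(|e|^2)$, so that $e=\bar\Pi e+O(\eta+|e|^2)$. As $|p_i-\bar p|\le qh$ and $h^2\le\eta$, we obtain
$$
y_i-x_*(p_i)=\big(\bar\Pi-\bar\Pi\bar L\bar\Pi/M\big)e+(S-\bar S)(p_i-\bar p)+O(\eta+|e|^2).
$$
The matrix acting on $e$ has norm at most $1-M^{-2}$. Hence

$$
|y_i-x_*(p_i)|\le(1-M^{-2})|e|+C\big(h\|S-\bar S\|+\eta+|e|^2\big).\tag{3.15}
$$

Moreover, $A(y)(y_i-y)=p_i-c(y)$, which gives

$$
|c(y_i)-p_i|\le C|y_i-y|^2\le C(|e|+h)^2.\tag{3.16}
$$

Since $S$ is bounded, the right-hand side of (3.15) is at most $(1-M^{-2})|e|+C_1(h+|e|^2)$ for a constant $C_1$. For small $h$, (3.15) and (3.16) therefore transmit the two inequalities
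$$|e|\le2M^2C_1h,\qquad|c(y)-\bar p|\le\eta$$
to all the steps of the block. These inequalities hold initially, hence in every block. The three assertions now follow from (3.14)–(3.16). □

The pair $(\gamma,\delta)$ carries an error of size $h^2/\eta$, but its leading part is uncorrelated with $\delta$. The small factor $\theta$ in (2.4) averages it out.

**Lemma 3.12.** *In every block, $\mathbb E\|X\|_F^2\le Ch^{6/5}$, where $\|\cdot\|_F$ is the Frobenius norm.*

**Proof.** Condition on the random choices of the previous blocks. Since the signal is fixed, so are $X$, $\lambda$, $\pi$, and the points $z(p_i)$. Therefore
$$\mathbb E\,\delta=0,\qquad\mathbb E\,\delta\delta^\top=I,\qquad|\delta|\le C.$$

By Lemma 3.11 and its proof, the points $(y_i,\lambda)$ and $(z(p_i),\lambda)$ are within $Ch$ of $w_*(\bar p)$. Thus
$$\nabla_x\ell(y_i,\lambda)=\nabla_x\ell(z(p_i),\lambda)+\eta\,\bar L\bar\Pi\xi_i+O(\eta h).$$
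The weights $\pi_i$ annihilate affine functions of $p$, and $z$ is affine. Hence the vector $\bar\gamma=\eta^{-1}\sum\pi_i\nabla_x\ell(z(p_i),\lambda)$ has norm at most $Ch^2/\eta$. It is fixed by the conditioning, and
$$\gamma=\bar L\bar\Pi\delta+\bar\gamma+O(h).$$

The matrix $\bar L\bar\Pi$ changes by $O(h)$ from one block to the next. So (2.4) gives
$$X_+=(1-\theta)X+\theta\big[X(I-\delta\delta^\top)+\bar\gamma\delta^\top\big]+O(h).$$
The bracket has conditional mean zero. The sum of the first two terms therefore has conditional mean square at most
$$\big((1-\theta)^2+C\theta^2\big)\|X\|_F^2+C\theta^2h^4/\eta^2 .$$
We include the last term with the inequality $(t+t')^2\le(1+\theta/2)t^2+(1+2/\theta)t'^2$. For small $h$, this yields
$$
\mathbb E\|X_+\|_F^2\le(1-\theta)\,\mathbb E\|X\|_F^2+C\Big(\frac{\theta^2h^4}{\eta^2}+\frac{h^2}{\theta}\Big).
$$
Both fractions equal $\theta h^{6/5}$. As $X=0$ initially, the result follows by induction. □

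Take root mean squares in (3.13). By Lemma 3.12, the last term contributes at most $Ch^{8/5}$. Since $1-M^{-2}<1$ and $e=0$ initially, induction on the blocks proves point (*i*) of Theorem 3.3.

### 3.5 Lower bounds for randomized methods

The function (3.12) depends on the evaluation points, so it cannot be used against a randomized method. We replace its correction terms by independent random ones, which mask the monomial statistically.

**Lemma 3.13.** *Let $r=1$, $1\le j\le s$, and $16h\le\rho\le1/2$. The worst-case error $\eta$ of the evaluation points of any randomized method satisfies*

$$
\eta\ge\frac1C\min\bigg\{\rho^{s-j}h^{\sigma j},\ \Big(\frac h\rho\Big)^{1/2}\Big(\frac{h^s}{\rho^{s-j}}\Big)^{1/j}\bigg\}.\tag{3.17}
$$

**Proof.** We use the notation of Section 3.3.

1) *Two random problems.* For $\nu=(\nu^0,\nu')\in\mathbb R\times\mathbb R^n$, define the affine function
$$\Lambda_k[\nu](x)=\varepsilon\big(h^{s+1}\nu^0+h^s\,\nu'^\top(x-z_k)\big).$$
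Let $\nu_1,\dots,\nu_T$ be independent random vectors with a fixed density $\varphi$, where $\sqrt\varphi$ is smooth and supported in the unit ball. Put $\phi=\varepsilon\rho^{s-j}u_1v_2^{\,j}\bar\chi$. Under hypothesis $t\in\{0,1\}$, the problem is (3.9) with
$$\psi=\sum_{k=1}^T\chi_k\Lambda_k[\nu_k]+t\phi .$$
The sum and the function $\phi$ are both small, so every realization satisfies Assumptions 3.1. We write $\mathbb P_t$ for the probability over the $\nu_k$ and the independent seed of the method.

Under hypothesis 0, the solution at step $k\le T$ is within $h^s$ of $z_k$. With $d_k=y_k-z_k$, Lemma 3.9 therefore gives

$$
\mathbb E_0|d_k|^2\le C\eta^2.\tag{3.18}
$$

At step $T+1$, the solution is $z_{T+1}$ under hypothesis 0. Under hypothesis 1, it is at distance $E=\varepsilon\rho^{s-j}(\kappa h^\sigma)^j$ from $z_{T+1}$.

2) *A stopped run.* Let $\tau=\varepsilon'(h^s/\rho^{s-j})^{1/j}$, where $\varepsilon'\le\kappa/4$ is a small constant. Since $\rho\ge h$, we have $\tau\le\kappa h/4$. Stop the run just before the first evaluation $k\le T$ for which $\sum_{i\le k}|d_i|^2>\tau^2$.

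Before the stop, $\chi_k(y_k)=1$ and $\nabla\chi_k(y_k)=0$. Define $\Delta_k$ by requiring that $\Lambda_k[\Delta_k]$ be the first order Taylor polynomial of $\phi$ at $y_k$. The answer at $y_k$ is then determined, in the same way under both hypotheses, by
$$o_k=\nu_k+t\Delta_k .$$
From the stop onward, set $\Delta_k=0$ and keep this definition of $o_k$. For a fixed seed, $\Delta_k$ is a function of $o_1,\dots,o_{k-1}$ that does not depend on $t$. Thus $(o_1,\dots,o_T)$ has density $\prod_k\varphi(o_k-t\Delta_k)$.

The form of $\phi$ gives $|\Delta_k|\le C\rho^{s-j}h^{-s}|d_k|^j$. By the stopping rule, we always have

$$
\sum_{k=1}^T|\Delta_k|^2\le C\big(\rho^{s-j}h^{-s}\tau^j\big)^2\le C\varepsilon'^2.\tag{3.19}
$$

3) *The two stopped runs are close.* For small $\Delta$,
$$
\int\sqrt{\varphi(o)\varphi(o-\Delta)}\,\mathrm do
=1-\frac12\int\Big(\sqrt{\varphi(o)}-\sqrt{\varphi(o-\Delta)}\Big)^2\mathrm do\ \ge\ \exp(-C|\Delta|^2).
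$$
Integrating successively in $o_T,\dots,o_1$, we deduce
$$
\int\prod_{k=1}^T\Big(\sqrt{\varphi(o_k)\varphi(o_k-\Delta_k)}\ \exp(C|\Delta_k|^2)\Big)\,\mathrm do\ \ge\ 1 .
$$
By (3.19), the integral $\mathcal I$ of the geometric mean of the two densities is at least $\exp(-C\varepsilon'^2)$. By the Cauchy–Schwarz inequality, their total variation distance is at most $(1-\mathcal I^2)^{1/2}$. We choose $\varepsilon'$ so that this is at most $1/4$. The bound holds for each seed, hence also after averaging over the seed.

4) *Conclusion.* By (3.18) and Markov's inequality, the run stops under hypothesis 0 with probability at most $CT\eta^2/\tau^2$. If this bound exceeds $1/4$, then (3.17) holds through its second term, because $T\le\rho/h$.

Otherwise, let $\mathcal E$ be the event that the run does not stop and that $|y_{T+1}-z_{T+1}|<E/2$. This event is determined by the seed and the $o_k$. Markov's inequality gives
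$$\mathbb P_0(\mathcal E)\ge\frac34-\frac{4\eta^2}{E^2},\qquad\mathbb P_1(\mathcal E)\le\frac{4\eta^2}{E^2}.$$
By Step 3, these probabilities differ by at most $1/4$. Hence $\eta\ge E/4$, and (3.17) holds through its first term. □

**End of the proof of Theorem 3.3.** For $s=2$ and $\sigma=1$, take $j=1$ and $\rho=h^{3/5}$. Both terms in (3.17) equal $h^{8/5}$, which proves point (*ii*).

In general, take $\rho=1/2$ and $j=\lceil\sqrt{s/\sigma}\,\rceil$. The exponents of $h$ in (3.17) are $\sigma j$ and $s/j+1/2$. Both are less than $\sqrt{\sigma s}+\sigma$, which proves point (*iii*). □
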